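# A Direct Proof of Adaptive Passivity-Based Pose Tracking for Cable-Driven Parallel Robots

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the theorem of Cheah, Hayes, and Caverly that adaptive feedforward with strictly positive real (SPR) feedback drives the pose and rate errors of a cable-driven parallel robot (CDPR) to zero. Unconstrained attitude parameters, the quaternion, and the direction cosine matrix (DCM) are all covered. The hypotheses are those of the original proof: a linearly parameterized model with the skew-symmetry property, exact force distribution, bounded desired rates and accelerations, and a kinematic matrix that is bounded together with its inverse and derivative. One integration by parts replaces the input-output stability theory and Barbalat's lemma. Two separate examples show that the square-integrability claim on which the original proof rests can fail, and that the skew-symmetry hypothesis cannot be dropped.

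## I. INTRODUCTION

A CDPR moves its payload with winch-driven cables, often without accurate knowledge of the payload's inertia. Passivity-based adaptive control suits this situation. The method originates in robot manipulator control [2], [3], and attitude parameterizations were incorporated in [4], [5]. Cheah, Hayes, and Caverly [1] combined it with an SPR feedback controller for CDPRs. Their main result [1, Theorem 2] is the convergence of the pose and rate tracking errors for three families of attitude descriptions.

The proof in [1] first establishes passivity of the adaptive loop. It then invokes a theorem on passive–SPR interconnections to assert that a filtered error $s$ is square integrable, and an $\mathcal L_2$ filtering result to obtain pose convergence. A second storage function, a boundedness argument, and Barbalat's lemma finally give rate convergence.

This paper proves the same theorem, under the same model and boundedness hypotheses, using only the storage function and the boundedness argument from that chain. The storage function shows that the controller state is square integrable. Integration by parts then shows that short-time averages of the controller input $s$ tend to zero. Since $s$ is Lipschitz, it tends to zero itself, which settles both errors at once. The shortening is also a repair, because $s$ need not be square integrable (Section IV-A).

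The controller, the kinematic identities, and Steps 1 and 2 of the proof come from [1] and are rederived here. Inferring convergence of a plant from that of an SPR controller's state is an older idea. It is carried out with LaSalle's principle for time-invariant systems in [6], and with invariance or Barbalat-type arguments in velocity-free attitude control [7], [8]. Comparing a function with its short-time average is the device in the direct proof of Barbalat's lemma by Farkas and Wegner [9]. Here a triangular weight is applied to the controller equation, so that neither the controller state nor its derivative has to be shown to converge first.

Section II fixes the notation and model. Section III describes the controller and contains the whole proof. Section IV gives the two examples, which the proof does not use, and Section V concludes. All references to [1] concern its arXiv version.

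## II. PRELIMINARIES

### A. Notation and Definitions

The identity matrix is $\mathbf 1$, and $v^\times w=v\times w$ for $v,w\in\mathbb R^3$. For every $U\in\mathbb R^{3\times3}$,
$$
v^\times U+U^{\mathsf T}v^\times=\big((\operatorname{tr}(U)\mathbf 1-U)v\big)^\times. \tag{1}
$$
Indeed, multiplying (1) by $u^{\mathsf T}$ and $w$ gives the trace identity
$$
\det[Uu,v,w]+\det[u,Uv,w]+\det[u,v,Uw]=\operatorname{tr}(U)\det[u,v,w].
$$

As in [1], the feedback controller has an SPR transfer matrix $G_c(\lambda)=C_c(\lambda\mathbf 1-A_c)^{-1}B_c$, with $P_c=P_c^{\mathsf T}>0$ and $Q_c=Q_c^{\mathsf T}>0$ satisfying the Kalman–Yakubovich–Popov equations
$$
P_cA_c+A_c^{\mathsf T}P_c=-Q_c,\qquad P_cB_c=C_c^{\mathsf T}. \tag{2}
$$
SPR has its usual nondegenerate meaning, which includes $G_c(j\omega)+G_c(-j\omega)^{\mathsf T}>0$ for all real $\omega$ [10, Sec. 6.3]. In particular, $G_c(0)=-C_cA_c^{-1}B_c$ is invertible, so $B_c$ has full column rank.

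### B. CDPR Kinematics and Dynamics

The payload has position $r$, attitude DCM $C_{pa}$, body-resolved angular velocity $\omega$, and augmented velocity $\nu=(\dot r,\omega)$. Its desired motion is given by $r_d$ and $C_{da}$, with angular velocity $\omega_d$ resolved in the desired frame. The force distribution is assumed to realize the commanded wrench $f$, so that
$$
M\dot\nu+D\nu+g=f. \tag{3}
$$

**Assumption 1.** The mass matrix $M$ is symmetric and uniformly positive definite, and $\dot M-2D$ is skew-symmetric. For any reference rate $\nu_r$,
$$
M\dot\nu_r+D\nu_r+g=Wa, \tag{4}
$$
where $a$ is a constant parameter vector. The matrices $D$ and $W$ are bounded whenever $\nu$, $\nu_r$, and $\dot\nu_r$ are bounded.

Skew-symmetry and (4) are the model properties used in [1, (4), (11), (30)]. The remaining conditions are automatic for the payload-dominated model assumed there. In that model $M=\operatorname{diag}\{m_p\mathbf 1,I_p\}$ is constant, $a$ lists $m_p$ and the six entries of $I_p$, and $D$ and $W$ are polynomial in $\nu,\nu_r,\dot\nu_r$. One admissible choice is $D=\operatorname{diag}\{0,-(I_p\omega)^\times\}$.

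The formula displayed in [1, (6)] instead contains the block $\omega^\times I_p$, which is generally not skew-symmetric. It must be read as a skew-symmetric factorization of the same gyroscopic torque, since the theorem is otherwise false (Section IV-B).

## III. CONTROL FORMULATION AND STABILITY ANALYSIS

### A. Adaptive Feedforward-Based Control

Let $\Lambda$ and $\Upsilon$ be constant symmetric positive definite gains. The pose error $\tilde p$, desired rate $\nu_d$, and kinematic matrix $P$ are specified in Section III-B. Define
$$
s=\dot{\tilde p}+\Lambda\tilde p,\qquad \nu_r=\nu_d-P\Lambda\tilde p,\qquad \tilde\nu=\nu-\nu_d,\qquad \tilde\nu_r=\nu-\nu_r. \tag{5}
$$
The controller of [1] is
$$
f=W\hat a-P^{-\mathsf T}C_cx_c,\qquad \dot{\hat a}=-\Upsilon W^{\mathsf T}\tilde\nu_r, \tag{6}
$$
$$
\dot x_c=A_cx_c+B_cs. \tag{7}
$$
With $\tilde a=\hat a-a$, subtracting (4) from (3) gives
$$
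M\dot{\tilde\nu}_r+D\tilde\nu_r=W\tilde a-P^{-\mathsf T}C_cx_c. \tag{8}
$$

### B. Feedback Variables for the Three Attitude Descriptions

Set $\tilde p=(r-r_d,\theta)$, $\nu_d=(\dot r_d,\omega_*)$, and $P=\operatorname{diag}\{\mathbf 1,P_\omega\}$, with the following choices from [1].

| Attitude description | $\theta$ | $P_\omega$ | $\omega_*$ |
|---|---|---|---|
| Unconstrained $q\in\mathbb R^3$, with $\omega=S(q)\dot q$ | $q-q_d$ | $S(q)$ | $S(q)\dot q_d$ |
| Quaternion | $\delta\epsilon$ | $2(\delta\eta\mathbf 1+\delta\epsilon^\times)^{-1}$ | $\omega_d+P_\omega\omega_d^\times\delta\epsilon$ |
| DCM | $\theta^\times=\frac12(C_{pd}-C_{pd}^{\mathsf T})$ | $-2(\operatorname{tr}(C_{pd})\mathbf 1-C_{pd})^{-1}$ | $C_{pd}\omega_d$ |

Here $\delta\epsilon$ and $\delta\eta$ are the vector and scalar parts of the Hamilton product $\delta q=q_d^{-1}q$, and $C_{pd}=C_{pa}C_{da}^{\mathsf T}$.

**Lemma 1.** *In each case, wherever $P$ is defined, $\tilde\nu=P\dot{\tilde p}$, and hence $\tilde\nu_r=Ps$.*

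*Proof.* It suffices to check that $P_\omega\dot\theta=\omega-\omega_*$. For unconstrained parameters this is immediate.

For the quaternion, $2\dot q=q\omega$ and $2\dot q_d=q_d\omega_d$ give $2\,\delta\dot q=\delta q\,\omega-\omega_d\,\delta q$. The vector part is
$$
2\dot\theta=(\delta\eta\mathbf 1+\delta\epsilon^\times)(\omega-\omega_d)-2\omega_d^\times\delta\epsilon .
$$

For the DCM, Poisson's equation $\dot C_{pd}=-(\omega-\omega_*)^\times C_{pd}$ and (1) give
$$
2\dot\theta=-(\operatorname{tr}(C_{pd})\mathbf 1-C_{pd})(\omega-\omega_*).
$$
Multiplying each display by $P_\omega/2$ proves the claim. ∎

### C. Closed-Loop Stability Analysis

**Assumption 2.** The closed-loop solution is defined for all $t\ge0$, and $P$, $P^{-1}$, $\dot P$, $\nu_d$, and $\dot\nu_d$ are bounded along it.

These bounds are assumed within the proof of [1, Theorem 2]. At one point that proof prints $\dot\nu_r$ for $\dot\nu_d$. Either hypothesis suffices below.

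**Theorem 1.** *Consider the CDPR (3) with the controller (5)–(7), any SPR transfer matrix $G_c$, and any of the three attitude descriptions. Under Assumptions 1 and 2, $\tilde p\to0$ and $\tilde\nu\to0$ as $t\to\infty$.*

*Proof. Step 1: Energy.* Let
$$
V=\tilde\nu_r^{\mathsf T}M\tilde\nu_r+\tilde a^{\mathsf T}\Upsilon^{-1}\tilde a+x_c^{\mathsf T}P_cx_c .
$$
Differentiate along (6)–(8). Skew-symmetry removes $\dot M-2D$, and the update law cancels the term in $W\tilde a$. Lemma 1 and (2) leave
$$
\dot V=-2s^{\mathsf T}C_cx_c+2x_c^{\mathsf T}P_cB_cs-x_c^{\mathsf T}Q_cx_c=-x_c^{\mathsf T}Q_cx_c .
$$
Thus $\tilde\nu_r$, $\tilde a$, and $x_c$ are bounded, and $x_c\in\mathcal L_2$.

*Step 2: Bounds.* The signal $s=P^{-1}\tilde\nu_r$ is bounded. With $\ell=\lambda_{\min}(\Lambda)$, solving $\dot{\tilde p}=-\Lambda\tilde p+s$ gives
$$
\|\tilde p(t)\|\le e^{-\ell(t-t_0)}\|\tilde p(t_0)\|+\ell^{-1}\sup_{\tau\ge t_0}\|s(\tau)\|,\qquad t\ge t_0, \tag{9}
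$$
so $\tilde p$ and $\dot{\tilde p}$ are bounded. By (5), so are $\nu_r$, $\dot\nu_r$, and $\nu$, and therefore $D$ and $W$. Now (8) bounds $\dot{\tilde\nu}_r$, and hence $\dot s=P^{-1}(\dot{\tilde\nu}_r-\dot Ps)$. Let $L=\sup_t\|B_c\dot s(t)\|<\infty$.

*Step 3: Averaging.* Fix $h>0$ and let $\varphi(\tau)=(h-|\tau|)/h^2$. This weight is nonnegative on $[-h,h]$, has integral one, and vanishes at both ends. Integrating (7) against it by parts gives, for $t\ge h$,
$$
\int_{-h}^{h}\varphi(\tau)B_cs(t+\tau)\,d\tau=-\int_{-h}^{h}\big(\dot\varphi(\tau)\mathbf 1+\varphi(\tau)A_c\big)x_c(t+\tau)\,d\tau .
$$
The left side is within $Lh$ of $B_cs(t)$. The right side tends to zero as $t\to\infty$, by the Cauchy–Schwarz inequality and $x_c\in\mathcal L_2$. Hence $\limsup_{t\to\infty}\|B_cs(t)\|\le Lh$ for every $h>0$.

Since $B_c$ has full column rank, $s\to0$. Then (9) gives $\tilde p\to0$, and $\tilde\nu=P(s-\Lambda\tilde p)\to0$. ∎

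The conclusion means that $r-r_d\to0$ and that the attitude error vanishes. In the DCM case, $\|\theta\|=\sin\phi$, where $\phi\in[0,\pi]$ is the error angle. The matrix $\operatorname{tr}(C_{pd})\mathbf 1-C_{pd}$ has $1+e^{\pm j\phi}$ among its eigenvalues, so boundedness of $P$ keeps $\phi$ away from $\pi$. Thus $C_{pd}\to\mathbf 1$.

**Remark (feedthrough).** The proof also covers a minimally realized SPR controller with output $C_cx_c+D_cs$. In that case [10, Lemma 6.3] replaces (2) by
$$
P_cA_c+A_c^{\mathsf T}P_c=-Q_c-E^{\mathsf T}E,\qquad P_cB_c=C_c^{\mathsf T}-E^{\mathsf T}N,\qquad N^{\mathsf T}N=D_c+D_c^{\mathsf T}
$$
for some $E$ and $N$. Then $\dot V=-x_c^{\mathsf T}Q_cx_c-\|Ex_c+Ns\|^2$, so $Ns\in\mathcal L_2$ as well. The same averaging gives $B_cs\to0$ and $Ns\to0$. Finally, $B_cv=0$ and $Nv=0$ imply $v^{\mathsf T}G_c(0)v=0$, and so $v=0$. Hence $s\to0$ again.

## IV. CDPR EXAMPLES

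Both examples use a rigid payload with $\Lambda=\mathbf 1$, constant $r=r_d$, and an exact mass estimate, so that only the attitude evolves. As in the theorem, the commanded wrench is assumed to be realized. Write $k=(0,0,1)$ and $\tilde I=\hat I_p-I_p$.

### A. The Filtered Error Need Not Be Square Integrable

Take $I_p=\mathbf 1$, $\Upsilon=\mathbf 1$, $G_c=(\lambda+1)^{-1}\mathbf 1$, and pure yaw $\psi$ in 3-2-1 Euler angles, so that $P=\mathbf 1$. Let $\alpha=\tilde I_{33}$ be the only nonzero parameter error. In scalar yaw components, with $w=\dot\nu_r$, the closed loop is
$$
\dot s=w\alpha-x,\qquad \dot\alpha=-ws,\qquad \dot x=-x+s. \tag{10}
$$
For $t\ge1$ and a large constant $c$, define
$$
x=\frac{\sin t^{3/2}}{t},\quad s=\dot x+x,\quad \alpha=\Big(c^2-s^2-x^2+2\int_t^\infty x^2\,d\tau\Big)^{1/2},\quad w=\frac{\dot s+x}{\alpha}.
$$
Then $\alpha\dot\alpha=-s(\dot s+x)$, so (10) holds. Moreover, $\dot s$ and $w$ are bounded, $\alpha=c+O(1/t)$, and
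$$
s=\tfrac32t^{-1/2}\cos t^{3/2}+O(1/t)\notin\mathcal L_2 .
$$

It remains to supply an admissible reference. By (10),
$$
w=\frac{d}{dt}\arctan\frac s\alpha+\frac{x\alpha}{s^2+\alpha^2}=\frac{d}{dt}\arctan\frac s\alpha+\frac xc+O(t^{-2}).
$$
Since $\int_1^\infty x\,dt$ converges, $\nu_r=\int_1^tw\,d\tau$ is bounded. Solve $\dot{\tilde\psi}=-\tilde\psi+s$, and set $\dot\psi_d=\nu_r+\tilde\psi$ and $\psi=\psi_d+\tilde\psi$. This realizes (10) with bounded $\dot\psi_d$ and $\ddot\psi_d$.

After a shift of the time origin, Assumptions 1 and 2 hold, but $s\notin\mathcal L_2$. The SPR case of [1, Corollary 1] therefore fails, while Theorem 1 still applies.

### B. Skew-Symmetry Cannot Be Dropped

Now build $W$ from $D=\operatorname{diag}\{0,\omega^\times I_p\}$, and use the DCM. Take $I_p=\operatorname{diag}\{1,4,4\}$ and $G_c=\kappa(\lambda+1)^{-1}\mathbf 1$. Let $\Upsilon$ be the identity except for the block $\left[\begin{smallmatrix}6&2\\2&3\end{smallmatrix}\right]$ acting on $(I_{13},I_{23})$.

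Seek a solution on which the rotational part of $\nu_r$ equals $k$. With $e=\omega-k$ and $b=\tilde Ik=(b_1,b_2,0)$, the closed loop is
$$
\begin{aligned}
I_p\dot e&=(k+e)^\times(b-I_pe)-\kappa P_\omega^{-\mathsf T}x,\\
\dot b_1&=2e_1-6e_2,\qquad \dot b_2=3e_1-2e_2,\\
\dot x&=-x+P_\omega^{-1}e,\qquad \dot\theta=-\theta+P_\omega^{-1}e .
\end{aligned} \tag{11}
$$
Near $C_{pd}=\mathbf 1$, the matrix $P_\omega$ is an analytic function of $\theta$, with $P_\omega(0)=-\mathbf 1$.

The characteristic polynomial of the linearization at the origin is proportional to $(\lambda+1)^3(4\lambda^2+4\lambda+\kappa)\chi$, where
$$
\chi=(4\lambda^4+22\lambda^2-6\lambda+14)(\lambda+1)^2+\kappa\lambda(\lambda+1)(5\lambda^2+9)+\kappa^2\lambda^2 .
$$
At $\kappa=2$,
$$
\chi=2(\lambda^2+1)(2\lambda^4+4\lambda^3+16\lambda^2+20\lambda+7).
$$
The quartic is Hurwitz, since its first Routh column is $2,4,6,46/3,7$. At the root $\lambda=j$,
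$$
\operatorname{Re}\frac{d\lambda}{d\kappa}=\operatorname{Re}\frac{-2+j}{16+7j}=-\frac5{61}\neq0 .
$$

Hopf's theorem [11] applies to an equilibrium of an analytic one-parameter family at which a simple pair of eigenvalues crosses the imaginary axis with nonzero speed, with no other eigenvalue on that axis. It gives nonconstant periodic orbits arbitrarily near the equilibrium, at parameter values arbitrarily near, or equal to, the critical one. Take such an orbit of (11). On it $\theta\not\equiv0$, since otherwise $e\equiv0$ and the orbit would be constant.

Let the payload rotate with $\omega=k+e$, recover $C_{pd}$ from $\theta$, and define $C_{da}=C_{pd}^{\mathsf T}C_{pa}$. Lemma 1 gives $\omega_*-P_\omega\theta=k$, so this is a closed-loop solution. Both $P$ and $\nu_d$ are smooth and periodic, with $P$ invertible. Every hypothesis of Theorem 1 except skew-symmetry holds, yet $\tilde p\not\to0$.

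## V. CONCLUSION

Under Assumptions 1 and 2, the tracking theorem of [1] follows from one energy identity, a bound on $\dot s$, and one integration by parts. The attitude description enters only through $\tilde\nu=P\dot{\tilde p}$, and square integrability of $s$ is not needed. Cable flexibility and failure of the force distribution remain outside the theorem, as they do in [1].
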